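# Arbitrary-order low-rank propagators and sharp rank asymptotics for Lindblad equations with measurable controls

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal control of open quantum systems leads to forward and adjoint Lindblad equations whose coefficients are in general only measurable in time. The available error estimates for structure-preserving low-rank propagators of this pair are of second order, require smooth controls, and do not bound the ranks. Here, for Hamiltonians that are affine in finitely many bounded controls, low-rank propagators of any order $p$ are built from scalar iterated integrals of the controls. They preserve positivity and, in the forward case, the trace. Order $p$ is proved uniformly over all measurable controls, with explicit constants that do not involve the dimension. The error bounds grow linearly in time, in the trace norm for the state and in the operator norm for the adjoint. For suitably chosen step sizes and tolerances, the computed ranks obey an a priori bound whose exponent is optimal. Specifically, consider a pure initial state, $K$ jump operators with constant rates, $J$ independent controls, and a fixed horizon and generator bound. As $\varepsilon\to0$, the rank needed for accuracy $\varepsilon$, in the worst case over all dimensions, is

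$$\lambda^{(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)},\qquad \lambda=\tfrac12\Big(K+\sqrt{K^2+4(J+1)}\Big).$$

With increasing order, the propagators attain this bound both in rank and in the number of matrix-vector products.

## 1. Introduction

Markovian open quantum systems are described by the master equation of Gorini et al. (1976) and Lindblad (1976). Its solution is a density matrix of size $m\times m$, where $m$ grows exponentially with the number of subsystems. Numerical methods for large systems should therefore keep the solution positive semidefinite while storing only a factor with few columns.

In optimal control, this equation and its adjoint are solved at every iteration of an optimization method. The controls are bounded measurable functions, and little more can be assumed about them. For nonconvex control costs, the pointwise minimization in the Pontryagin principle and in the sequential quadratic Hamiltonian (SQH) method produces jumps whose number and position are not known in advance. An error estimate suited to this setting must hold uniformly on the admissible set.

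Positivity-preserving approximations of high order are known. They were obtained from the Duhamel expansion by Li and Wang (2023), He et al. (2024) and Cao and Lu (2025). Ding et al. (2024) derived them from Itô–Taylor expansions of a stochastic unraveling and proved, for constant coefficients, an error bound that is linear in time. A linear trace correction is given by Robin et al. (2025). Low-rank schemes include the exponential Euler method of Chen et al. (2026), the integrating-factor methods of Appelö and Cheng (2025), and the nested Picard methods of arbitrary order of Hu et al. (2025, 2026). Goutte and Savona (2026) derive adjoint gradients for a fixed-rank model. The high-order constructions in this list assume constant coefficients or treat the time dependence by quadrature or Taylor expansion, so their order relies on regularity in time.

The closest work is that of Chen and Borzì (2026), who analyze low-rank exponential midpoint propagators for both equations. Their Theorems 6.7 and 7.4 bound the trace-norm errors by

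$$c_1\tau^2+c_2\delta+c_3\epsilon_1+c_4\epsilon_2 .\tag{1.1}$$

Here $\tau$ is the step size, $\delta$ is the error in the data, $\tau\epsilon_1$ is the compression tolerance, and $\tau\epsilon_2$ is the tolerance for evaluating the propagator. The constant $c_1$ involves two time derivatives of the control. All four constants contain the factor $e^{C_LT}$ at the end of the horizon, where $C_L=\sum_k\max_t\gamma_k(t)\|L_k\|_1^2$. The ranks produced by the compression are not estimated.

The present work replaces (1.1), for a new family of propagators, by

$$\|\rho(t_n)-\varrho_n\|_1\le\delta+t_n\Big(\frac{4\Lambda^{p+1}}{(p+1)!}\,\tau^p+2\epsilon_1+2\epsilon_2\Big),\tag{1.2}$$

where $\Lambda$ bounds the generator in terms of operator norms. For control-affine Hamiltonians, (1.2) holds for every order, every step size and every admissible measurable control. The adjoint satisfies an analogous estimate in the operator norm. In the trace norm it does so up to a growth factor of the exact adjoint flow, which equals one for normal jump operators. The propagators take iterated integrals of the controls as input. Some nonlinear information of this kind is necessary, since values, averages and moments of the control cannot give a uniform order above two.

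The second contribution concerns the cost. Under explicit conditions on the step size and tolerances, the computed ranks are bounded independently of $m$. For data of bounded rank, and with $\Lambda$, $T$ and the numbers of controls and jump operators fixed, accuracy $\varepsilon$ then costs $\varepsilon^{-o(1)}$ matrix-vector products. For constant rates, a matching lower bound on the rank of the exact solution identifies the optimal constant in the exponent. Singular value decay has been studied for Lyapunov equations (Benner and Breiten, 2013; Stillfjord, 2018), and the decay of Schmidt coefficients under quantum dynamics by Mackay et al. (2026). We know of no earlier sharp result for the rank of Lindblad solutions.

Several ingredients are borrowed. The use of iterated integrals to reach high order with measurable controls goes back to Grüne and Kloeden (2001), whose schemes do not address positivity or rank. For constant coefficients, our full-rank step is the Itô–Taylor Kraus map of Ding et al. (2024). The subspaces used in the rank estimate are the Krylov spaces of bilinear model reduction (Bai and Skoogh, 2006), and the linear independence of iterated integrals is classical (Fliess, 1981).

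Section 2 describes the problem. Section 3 constructs the propagators, and Sections 4 and 5 analyze the forward and adjoint errors. Section 6 contains the upper and lower rank bounds, and Section 7 concludes.

## 2. Controlled Lindblad dynamics with measurable controls

We write $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|=\|\cdot\|_\infty$ for the trace, Frobenius and operator norms, and $\mathcal D_m$ for the set of $m\times m$ density matrices. Let $U\subset\mathbb R^J$ be nonempty and compact, and let $\mathcal U_{\rm ad}$ be the set of measurable functions $u:[0,T]\to U$. Given Hermitian matrices $H_0,\dots,H_J$, jump operators $L_1,\dots,L_K$ with $K\ge1$, and bounded measurable rates $\gamma_k\ge0$, set

$$A(t)=-\mathrm i\Big(H_0+\sum_{j=1}^Ju_j(t)H_j\Big)-\frac12\sum_{k=1}^K\gamma_k(t)L_k^\dagger L_k .$$

The forward and adjoint equations are

$$\dot\rho=A\rho+\rho A^\dagger+\sum_k\gamma_kL_k\rho L_k^\dagger,\qquad\rho(0)=\rho_0\in\mathcal D_m,\tag{2.1}$$

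$$-\dot q=A^\dagger q+qA+\sum_k\gamma_kL_k^\dagger qL_k,\qquad q(T)=q_T=q_T^\dagger .\tag{2.2}$$

They form the differential part of the optimality system for the objective

$$\mathcal J(u)=\Theta(\rho(T))+\int_0^T\ell(u(t))\,dt,$$

with $q_T=\nabla\Theta(\rho(T))$. The control is updated by means of the switching functions $\zeta_j(\rho,q)=-\mathrm i\operatorname{Tr}(q[H_j,\rho])$; see Chen and Borzì (2026).

Throughout the paper we fix a representation and a constant $\Lambda>0$ such that, for almost every $t$ and all $u\in\mathcal U_{\rm ad}$,

$$A(t)=\sum_{a\in\mathcal A}\alpha_a(t)G_a,\qquad 2\|A(t)\|+\sum_k\gamma_k(t)\|L_k\|^2\le\Lambda .\tag{2.3}$$

Here $\mathcal A$ has $D\ge1$ elements, the matrices $G_a$ are constant, and the functions $\alpha_a$ are real, bounded and measurable. For constant rates we take $D=J+1$ and $\alpha=(1,u)$. For variable rates we take $D=J+1+K$ and $\alpha=(1,u,\gamma)$. We also fix $\omega\in[0,\Lambda]$ with

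$$\sum_k\gamma_k(t)\big(L_kL_k^\dagger-L_k^\dagger L_k\big)\preceq\omega I$$

for almost every $t$, and put $\omega_1=\omega$ and $\omega_\infty=0$. If the $L_k$ are normal, $\omega=0$ is admissible.

Let $V(t,t')$ be the propagator of $\dot x=Ax$. Repeated variation of constants gives the standard jump expansion of the propagator of (2.1):

$$\mathcal E(t,t')\sigma=\sum_{n\ge0}\ \sum_{k_1,\dots,k_n}\ \int_{t'<s_1<\dots<s_n<t}\ \prod_{i=1}^n\gamma_{k_i}(s_i)\ Z\sigma Z^\dagger\,ds,\tag{2.4}$$

where $Z=V(t,s_n)L_{k_n}\cdots L_{k_1}V(s_1,t')$. This formula shows complete positivity, and it does not use the special form of $A$. The propagator of (2.2) is the Hilbert–Schmidt adjoint $\mathcal E(t,t')^*$.

**Lemma 2.1.** *For Hermitian $\sigma$, $t'\le t$ and $s\in\{1,\infty\}$,*

$$\|\mathcal E(t,t')\sigma\|_1\le\|\sigma\|_1,\qquad\|\mathcal E(t,t')^*\sigma\|_s\le e^{\omega_s(t-t')}\|\sigma\|_s .$$

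*Proof.* The forward flow is positive and trace preserving. A positive semidefinite solution of (2.2) satisfies $-\frac d{dt}\operatorname{Tr}q\le\omega\operatorname{Tr}q$. Both trace-norm bounds follow by splitting $\sigma$ into its positive and negative parts. The adjoint flow is positive and fixes $I$, so it preserves the inequalities $-\|\sigma\|I\preceq\sigma\preceq\|\sigma\|I$. ∎

The next lemma explains why no choice of quadrature rule gives high order on $\mathcal U_{\rm ad}$. It uses a vertex argument familiar from the theory of widths (Pinkus, 1985).

**Lemma 2.2.** *Let $m=2$, $T=1$, $J=K=1$, $U=[-1,1]$, $H_0=0$, $H_1=\sigma_y/2$, $L_1=\sigma_z$, $\gamma_1=1/2$ and $\rho_0=(I+\sigma_z)/2$, where $\sigma_y,\sigma_z$ are Pauli matrices. Every approximation of $\rho(1)$ that is a function of $N$ real linear functionals of $u$ has trace-norm error at least $cN^{-2}$ for some piecewise constant admissible control. The constant $c>0$ is absolute.*

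*Proof.* Consider controls that are constant on $2N$ cells of length $h=1/(2N)$. The admissible ones annihilated by the functionals form a nonempty polytope. A vertex $u$ of this polytope equals $\pm1$ on at least $N$ cells. The approximation is the same for $u$ and for the zero control, under which $\rho_0$ is stationary.

Under $u$, the Bloch vector is $b(\sin\vartheta,0,\cos\vartheta)$, where

$$\dot b=-b\sin^2\vartheta,\qquad\dot\vartheta=u-\sin\vartheta\cos\vartheta,\qquad b(0)=1 .$$

On a cell with $u=\pm1$, the angle is monotone and $1/2\le|\dot\vartheta|\le3/2$. The integral of $\sin^2\vartheta$ over this cell is therefore at least

$$\frac23\int_{-h/4}^{h/4}\sin^2x\,dx\ge\frac{h^3}{36\pi^2}.$$

Hence $\|\rho(1)-\rho_0\|_1\ge1-b(1)\ge1-\exp(-1/(288\pi^2N^2))$. For one of the two controls the error is at least half of this number. ∎

## 3. Iterated-integral propagation of the optimality system

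Let $p\ge1$, $\tau=T/N$, $t_n=n\tau$ and $\mathcal E_n=\mathcal E(t_{n+1},t_n)$.

### 3.1. Full-rank propagators

We use an alphabet with $D$ *drift letters* $a\in\mathcal A$ and $K$ further *jump letters* $k$, for which $G_k:=L_k$. For a word $w=w_1\cdots w_l$ put $|w|=l$ and $G_w=G_{w_1}\cdots G_{w_l}$, with $G_\emptyset=I$. The *degree* $\deg w$ counts each jump letter once and each drift letter twice.

There are $W\le2(K+D)^p$ words of length at most $p$. We use them to index the standard basis $e_w$ of $\mathbb R^W$. For each letter $c$, define the shift $S_c$ by $S_ce_w=e_{cw}$ if $|w|<p$, and $S_ce_w=0$ if $|w|=p$. On $[t_n,t_{n+1}]$ consider

$$\dot g=\sum_{a\in\mathcal A}\alpha_a\big(S_ag+gS_a^\top\big)+\sum_k\gamma_kS_kgS_k^\top,\qquad g(t_n)=e_\emptyset e_\emptyset^\top,\tag{3.1}$$

and set $g_n=g(t_{n+1})$. The full-rank iterated-integral (FRII) step is

$$\Phi_n\sigma=\sum_{|v|,|w|\le p}(g_n)_{vw}\,G_v\sigma G_w^\dagger .\tag{3.2}$$

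The adjoint step is $\Phi_n^*$. By (2.4), applied to (3.1), the real matrix $g_n$ is positive semidefinite. Hence both steps are completely positive.

To allow for inexact coefficients, let $\widetilde g_n=C_nC_n^\top$ approximate $g_n$, with $C_n\in\mathbb R^{W\times W}$. Define

$$Z_{n,i}=\sum_{|w|\le p}(C_n)_{wi}G_w,\qquad\widetilde\Phi_n\sigma=\sum_{i=1}^WZ_{n,i}\sigma Z_{n,i}^\dagger .$$

For a linear map $\Psi$ on $\mathbb C^{m\times m}$, let $\|\Psi\|_\bullet$ be the larger of its norms induced by $\|\cdot\|_1$ and $\|\cdot\|_\infty$. This norm is submultiplicative, and $\|\Psi^*\|_\bullet=\|\Psi\|_\bullet$ by duality. We always require

$$\|\widetilde\Phi_n-\Phi_n\|_\bullet\le\varepsilon_2 .\tag{3.3}$$

A sufficient condition is $\sum_{v,w}|(\widetilde g_n-g_n)_{vw}|\,\|G_v\|\|G_w\|\le\varepsilon_2$.

**Remark 3.1.** Equation (3.1) contains no matrix of size $m$. The derivative of $g_{vw}$ involves at most three entries, each with a smaller value of $|v|+|w|$. Thus $g_n$ is obtained by at most $2p$ nested scalar integrations. For piecewise constant coefficients, with any number of jumps inside a step, $g_n$ is computed exactly in $O(pW^2)$ operations per piece.

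General measurable coefficients may first be replaced by their averages on subcells of length $h$. This preserves (2.3) and changes $\rho(t_n)$ by at most $T\Lambda^2h$ in the trace norm. Indeed, on each subcell the two propagators have the same first-order term, and each second-order remainder is at most $(\Lambda h)^2/2$ on $\mathcal D_m$. Refining $h$ affects only the scalar work.

### 3.2. Low-rank integrators

For a factor $X$, let $\widehat X=\mathcal T_{\varepsilon_1}(X)$ consist of the leading left singular vectors of $X$, scaled by their singular values. As few are kept as possible, subject to the discarded squared singular values summing to at most $\varepsilon_1$. Then

$$0\preceq\widehat X\widehat X^\dagger\preceq XX^\dagger,\qquad\|XX^\dagger-\widehat X\widehat X^\dagger\|_1\le\varepsilon_1 .\tag{3.4}$$

Starting from $\varrho_0=X_0X_0^\dagger\in\mathcal D_m$, the forward low-rank iterated-integral (LRII) scheme is

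$$\widehat X_{n+1}=\mathcal T_{\varepsilon_1}\big([Z_{n,1}X_n,\dots,Z_{n,W}X_n]\big),\qquad X_{n+1}=\widehat X_{n+1}/\|\widehat X_{n+1}\|_F .\tag{3.5}$$

If no column is kept, we set $X_{n+1}=X_n$. Every $\varrho_n=X_nX_n^\dagger$ is a density matrix.

The terminal value of the adjoint may be indefinite. Let $y_N$ be a Hermitian approximation of $q_T$, with positive and negative parts $y_N^\pm=Y_N^\pm(Y_N^\pm)^\dagger$. The two parts are propagated separately. Omitting the sign, the adjoint LRII scheme is

$$\widehat Y_n=\mathcal T_{\varepsilon_1}\big([Z_{n,1}^\dagger Y_{n+1},\dots,Z_{n,W}^\dagger Y_{n+1}]\big),\qquad Y_n=\sqrt{\theta_n}\,\widehat Y_n,\tag{3.6}$$

where $\theta_n$ is the largest number in $[0,1]$ such that

$$\theta_n\|\widehat Y_n\widehat Y_n^\dagger\|_s\le e^{\omega_s\tau}\|Y_{n+1}Y_{n+1}^\dagger\|_s,\qquad s\in\{1,\infty\}.\tag{3.7}$$

These norms are read off from the singular values. We set $y_n^\pm=Y_n^\pm(Y_n^\pm)^\dagger$ and $y_n=y_n^+-y_n^-$. If $y_N\succeq0$, then $y_n\succeq0$ for all $n$.

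**Remark 3.2.** The matrices $Z_{n,i}$ are never formed. Since $G_{cw}X=G_c(G_wX)$, a step applied to a factor with $r$ columns takes at most $Wr$ products of a matrix $G_c$ or $G_c^\dagger$ with a vector. The linear combinations and the compression take $O(mW^2r^2)$ further operations. The normalized full-rank schemes correspond to $\varepsilon_1=0$.

## 4. Error analysis of the forward problem

As in (1.1), we write $\varepsilon_1=\tau\epsilon_1$ and $\varepsilon_2=\tau\epsilon_2$. We also put

$$R_p(x)=\sum_{l>p}\frac{x^l}{l!},\qquad\eta=R_p(\Lambda\tau)+\varepsilon_2,\qquad\Gamma_p=\frac{4\Lambda^{p+1}}{(p+1)!}.$$

### 4.1. Local error of the FRII step

Split the generator of (2.1) into

$$\mathcal L^1\sigma=A\sigma,\qquad\mathcal L^2\sigma=\sigma A^\dagger,\qquad\mathcal L^3\sigma=\sum_k\gamma_kL_k\sigma L_k^\dagger .$$

For $\beta\in\{1,2,3\}^l$, write $|\beta|=l$ and define

$$\mathcal I_{n,\beta}=\int_{t_{n+1}>s_1>\dots>s_l>t_n}\mathcal L^{\beta_1}(s_1)\cdots\mathcal L^{\beta_l}(s_l)\,ds,$$

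with the identity map for $l=0$. Picard iteration and (2.3) give

$$\mathcal E_n=\sum_\beta\mathcal I_{n,\beta},\qquad\sum_{|\beta|=l}\|\mathcal I_{n,\beta}\|_\bullet\le\frac{(\Lambda\tau)^l}{l!}.\tag{4.1}$$

Let $l_i$ be the number of entries of $\beta$ equal to $i$. Inserting the representation of $A$ yields a finite sum

$$\mathcal I_{n,\beta}\,\sigma=\sum_{v,w}c^{n,\beta}_{vw}\,G_v\sigma G_w^\dagger\tag{4.2}$$

over pairs of words with

$$|v|=l_1+l_3,\qquad|w|=l_2+l_3,\qquad\deg v+\deg w=2|\beta| .\tag{4.3}$$

The real numbers $c^{n,\beta}_{vw}$ depend on the functions $\alpha_a$ and $\gamma_k$, but not on the matrices $G_c$.

**Lemma 4.1.** *The map $\Phi_n$ is the sum of those $\mathcal I_{n,\beta}$ for which $l_1+l_3\le p$ and $l_2+l_3\le p$. Moreover, for every $\tau>0$,*

$$\|\Phi_n-\mathcal E_n\|_\bullet\le R_p(\Lambda\tau),\qquad\|\widetilde\Phi_n-\mathcal E_n\|_\bullet\le\eta,\qquad2\min\{1,\eta\}\le\tau(\Gamma_p\tau^p+2\epsilon_2).$$

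*Proof.* Equation (3.1) is (2.1) with $S_c$ in place of $G_c$. Its solution therefore has an expansion with the same coefficients:

$$g_n=\sum_\beta\sum_{v,w}c^{n,\beta}_{vw}\,(S_ve_\emptyset)(S_we_\emptyset)^\top .$$

The vector $S_ve_\emptyset$ equals $e_v$ for $|v|\le p$ and vanishes otherwise. By (4.3), the terms belonging to a given $\beta$ are either all retained or all annihilated. Substitution into (3.2) proves the first assertion.

Every $\beta$ with $|\beta|\le p$ is retained. The two norm estimates thus follow from (4.1) and (3.3).

For the last estimate it suffices to show that $\min\{1,R_p(x)\}\le2x^{p+1}/(p+1)!$ for $x\ge0$. If $x\le(p+2)/2$, consecutive terms of $R_p(x)$ have ratio at most $1/2$. Otherwise the arithmetic-geometric mean inequality gives $(p+1)!\le((p+2)/2)^{p+1}\le x^{p+1}$. ∎

### 4.2. Error estimate of the LRII scheme

**Theorem 4.2.** *Assume (2.3), (3.3) and $\|\rho_0-\varrho_0\|_1\le\delta$. For all $p\ge1$, $N\ge1$ and $u\in\mathcal U_{\rm ad}$, the solution of (3.5) satisfies*

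$$\|\rho(t_n)-\varrho_n\|_1\le\delta+t_n\big(\Gamma_p\tau^p+2\epsilon_1+2\epsilon_2\big),\qquad0\le n\le N .$$

*Proof.* Let $\widehat\varrho_{n+1}=\widehat X_{n+1}\widehat X_{n+1}^\dagger$. Lemma 4.1 and (3.4) give

$$\|\widehat\varrho_{n+1}-\mathcal E_n\varrho_n\|_1\le\eta+\varepsilon_1 .$$

Since $\operatorname{Tr}\mathcal E_n\varrho_n=1$, it follows that

$$\|\varrho_{n+1}-\widehat\varrho_{n+1}\|_1=|1-\operatorname{Tr}\widehat\varrho_{n+1}|\le\eta+\varepsilon_1 .\tag{4.4}$$

This also holds when $\widehat\varrho_{n+1}=0$. Two density matrices are at distance at most $2$, so

$$\|\varrho_{n+1}-\mathcal E_n\varrho_n\|_1\le2\min\{1,\eta+\varepsilon_1\}\le\tau\big(\Gamma_p\tau^p+2\epsilon_1+2\epsilon_2\big).$$

Now write

$$\rho(t_{n+1})-\varrho_{n+1}=\mathcal E_n(\rho(t_n)-\varrho_n)+(\mathcal E_n\varrho_n-\varrho_{n+1}).$$

Lemma 2.1 and induction complete the proof. ∎

## 5. Error analysis of the adjoint problem

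### 5.1. Error estimate of the LRII scheme

**Theorem 5.1.** *Assume (2.3) and (3.3). Let $s\in\{1,\infty\}$, $\|q_T-y_N\|_s\le\delta$, and $b_s=\|y_N^+\|_s+\|y_N^-\|_s$. For all $p\ge1$, $N\ge1$ and $u\in\mathcal U_{\rm ad}$, the solution of (3.6) satisfies*

$$\|q(t_n)-y_n\|_s\le e^{\omega_s(T-t_n)}\Big[\delta+(T-t_n)\big(b_s\Gamma_p\tau^p+2\epsilon_1+2b_s\epsilon_2\big)\Big],\qquad0\le n\le N .$$

*Proof.* Fix one of the two signs. Write $z=y_{n+1}^\pm$ and $\widehat z=\widehat Y_n\widehat Y_n^\dagger$, so that $y_n^\pm=\theta_n\widehat z$. By (3.4), $0\preceq\widehat z\preceq\widetilde\Phi_n^*z$. Lemmas 2.1 and 4.1 then give, in both norms,

$$\|\widehat z\|_s\le(e^{\omega_s\tau}+\eta)\|z\|_s\le(1+\eta)e^{\omega_s\tau}\|z\|_s .$$

Hence $\theta_n\ge1/(1+\eta)$ and $1-\theta_n\le\eta$. From the identity

$$y_n^\pm-\mathcal E_n^*z=\theta_n(\widehat z-\mathcal E_n^*z)-(1-\theta_n)\mathcal E_n^*z$$

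we obtain

$$\|y_n^\pm-\mathcal E_n^*z\|_s\le\varepsilon_1+2\eta\,e^{\omega_s\tau}\|z\|_s .$$

By (3.7) and Lemma 2.1, the left-hand side is also at most $2e^{\omega_s\tau}\|z\|_s$. Therefore $\eta$ may be replaced by $\min\{1,\eta\}$ in this bound.

Iterating (3.7) gives $e^{\omega_s\tau}\|z\|_s\le e^{\omega_s(T-t_n)}\|y_N^\pm\|_s$. Adding the estimates for the two signs and using Lemma 4.1, we find

$$\|y_n-\mathcal E_n^*y_{n+1}\|_s\le\tau e^{\omega_s(T-t_n)}\big(b_s\Gamma_p\tau^p+2\epsilon_1+2b_s\epsilon_2\big).$$

By Lemma 2.1, the weighted error $e^{-\omega_s(T-t_n)}\|q(t_n)-y_n\|_s$ thus increases by at most $\tau(b_s\Gamma_p\tau^p+2\epsilon_1+2b_s\epsilon_2)$ in each backward step. ∎

**Remark 5.2.** The exponential factor equals one in the operator norm. It also equals one in the trace norm for the test problem of Chen and Borzì (2026), where $L_k=J_z^{(k)}$ is Hermitian. For their chain of four spin-$3/2$ sites with $\gamma=0.05$, one has $\|L_k\|_1=256$, so the exponent in (1.1) is $C_LT=13107.2\,T$.

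**Remark 5.3.** Theorems 4.2 and 5.1 are proved one step at a time, so the matrices $G_a$ may change between steps. An arbitrary Hamiltonian $H\in C^p([0,T])$ is therefore covered by replacing it on each step with its Taylor polynomial of degree $p-1$, with $\Lambda$ chosen for the modified problem. By variation of constants, this changes $\rho$ by at most $2T\tau^p\max_t\|H^{(p)}(t)\|/(p+1)!$. The change in $q$ is at most $e^{\omega_sT}\|q_T\|_s$ times this number. The case $p=2$ is the setting of (1.1).

### 5.2. Consequences for the optimality system

Take $y_N=\nabla\Theta(\varrho_N)$ and define $\mathcal J_\tau(u)=\Theta(\varrho_N)+\int_0^T\ell(u)\,dt$, where $\ell:U\to\mathbb R$ is any bounded Borel function. Set $\varrho(t_n)=\varrho_n$ and $y(t_n)=y_n$. For $t\in(t_n,t_{n+1})$, define $\varrho(t)$ by one forward step on $[t_n,t]$, and $y(t)$ by one adjoint step on $[t,t_{n+1}]$, with the same tolerances.

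**Corollary 5.4.** *In the setting of Theorem 4.2, let $\Theta$ be continuously differentiable, with*

$$\|\nabla\Theta(\sigma)\|\le C_\Theta,\qquad\|\nabla\Theta(\sigma)-\nabla\Theta(\sigma')\|\le L_\Theta\|\sigma-\sigma'\|_1\qquad(\sigma,\sigma'\in\mathcal D_m).$$

*Put $e_\tau=\delta+T(\Gamma_p\tau^p+2\epsilon_1+2\epsilon_2)$. Then, for all $u\in\mathcal U_{\rm ad}$ and $t\in[0,T]$,*

$$|\mathcal J(u)-\mathcal J_\tau(u)|\le C_\Theta e_\tau,$$

$$|\zeta_j(\rho(t),q(t))-\zeta_j(\varrho(t),y(t))|\le2\|H_j\|(1+3C_\Theta+L_\Theta)\,e_\tau .$$

*In particular, the infima of $\mathcal J$ and $\mathcal J_\tau$ over $\mathcal U_{\rm ad}$ differ by at most $C_\Theta e_\tau$.*

*Proof.* The one-step bounds remain valid for a shorter step. Theorem 4.2 therefore gives $\|\rho(t)-\varrho(t)\|_1\le e_\tau$, and the first estimate follows because $\mathcal D_m$ is convex. Apply Theorem 5.1 with $s=\infty$, terminal error $L_\Theta e_\tau$ and $b_\infty\le2C_\Theta$. This gives $\|q(t)-y(t)\|\le(1+2C_\Theta+L_\Theta)e_\tau$. Finally, $\|q(t)\|\le C_\Theta$ and

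$$|\zeta_j(\rho,q)-\zeta_j(\varrho,y)|\le2\|H_j\|\big(\|q\|\,\|\rho-\varrho\|_1+\|q-y\|\big).\qquad∎$$

These bounds apply with the same constants to every iterate of the SQH method, however many discontinuities it has.

## 6. Rank and complexity analysis

Let $\lambda=\frac12\big(K+\sqrt{K^2+4D}\big)$, so that $\lambda^2=K\lambda+D$. The number $a_d$ of words of degree $d$ satisfies $a_0=1$, $a_1=K$ and $a_d=Ka_{d-1}+Da_{d-2}$. By induction, and since $\lambda\ge(1+\sqrt5)/2$,

$$\lambda^{d-1}\le a_d\le\lambda^d,\qquad\sum_{i\le d}a_i\le3\lambda^d .\tag{6.1}$$

For $\varepsilon\to0$ we write $E=\log(1/\varepsilon)$. The inequality $R_d(x)\le e^x(ex/(d+1))^{d+1}$ shows that, for fixed $\Lambda T$,

$$\min\{d:R_d(\Lambda T)\le\varepsilon\}\le(1+o(1))\,E/\log E .\tag{6.2}$$

We use Ky Fan's principle in the following form. If $\sigma\succeq0$ and $Q$ is the orthogonal projector onto the complement of an $r$-dimensional subspace, then the eigenvalues of $\sigma$ beyond the $r$ largest sum to at most $\operatorname{Tr}(Q\sigma Q)$.

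### 6.1. Rank estimate of the LRII schemes

**Lemma 6.1.** *Let $\sigma\succeq0$ have rank at most $r_0$, and let*

$$V_d=\operatorname{span}\{G_wx:\ \deg w\le d,\ x\in\operatorname{ran}\sigma\}.$$

*Let $Q$ be the orthogonal projector onto $V_d^\perp$. Then $\dim V_d\le3r_0\lambda^d$, and*

$$\operatorname{Tr}\big(Q(\Psi\sigma)Q\big)\le R_d(\Lambda T)\|\sigma\|_1$$

*for $\Psi=\mathcal E(t_n,0)$ and for $\Psi=\Phi_{n-1}\cdots\Phi_0$. The same holds for $\Psi=\Phi_n^*\cdots\Phi_{N-1}^*$ if $G_w$ is replaced by $G_w^\dagger$ in the definition of $V_d$.*

*Proof.* The dimension bound follows from (6.1). By (4.1) and Lemma 4.1, both forward maps are sums of products $\mathcal I_{n-1,\beta^{n-1}}\cdots\mathcal I_{0,\beta^0}$, each occurring at most once. By the multinomial theorem, the norms of the products of total order $\sum_i|\beta^i|=l$ sum to at most $(\Lambda t_n)^l/l!$.

By (4.3), a product of total order $l$ maps $\sigma$ to a linear combination of matrices $G_v\sigma G_w^\dagger$ with $\deg v+\deg w=2l$. If $l\le d$, one of the two degrees is at most $d$, and hence $QG_v\sigma G_w^\dagger Q=0$. Only the orders $l>d$ contribute, which proves the estimate. In the adjoint case the terms are $G_v^\dagger\sigma G_w$, and the same argument applies. ∎

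Lemma 6.1 cannot be transferred to the computed solution through Theorem 4.2, because the accumulated error may be much larger than the tolerance of one compression. We use instead that compression decreases a matrix in the Loewner order, a property also exploited in matrix sketching (Liberty, 2013).

**Theorem 6.2.** *Assume (2.3) and (3.3). Let $X_0$ and $Y_N^\pm$ have at most $r_0$ columns, and put $b=\max\{1,e^{\omega T}\|y_N\|_1\}$. Suppose that, for an integer $d\ge0$,*

$$N(\eta+\varepsilon_1)\le\tfrac12,\qquad b\big(2R_d(\Lambda T)+4N\varepsilon_2\big)\le\varepsilon_1 .\tag{6.3}$$

*Then, for every $u\in\mathcal U_{\rm ad}$, all factors $X_n$ and $Y_n^\pm$ have at most $3r_0\lambda^d$ columns. For the forward factors alone, $b=1$ suffices.*

*Proof.* By (4.4), each normalization multiplies the matrix by at most $(1-\eta-\varepsilon_1)^{-1}$. By (6.3) and Bernoulli's inequality, the product of these factors is at most $2$. The maps $\widetilde\Phi_n$ preserve the Loewner order. Hence (3.4) and induction give

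$$\widetilde\Phi_n\varrho_n\preceq2\,\widetilde\Phi_n\cdots\widetilde\Phi_0\,\varrho_0 .$$

On Hermitian matrices, $\Phi_i$ and $\widetilde\Phi_i$ increase the trace norm by at most the factor $1+\eta$, and $(1+\eta)^N\le2$. Telescoping therefore yields

$$\|\widetilde\Phi_n\cdots\widetilde\Phi_0\,\varrho_0-\Phi_n\cdots\Phi_0\,\varrho_0\|_1\le2N\varepsilon_2 .$$

With $Q$ from Lemma 6.1 for $\sigma=\varrho_0$, we conclude that

$$\operatorname{Tr}\big(Q(\widetilde\Phi_n\varrho_n)Q\big)\le2R_d(\Lambda T)+4N\varepsilon_2\le\varepsilon_1 .$$

The matrix compressed in (3.5) is $\widetilde\Phi_n\varrho_n$. By Ky Fan's principle, at most $\dim V_d$ columns are kept.

For the adjoint scheme, $\theta_n\le1$ gives $\widetilde\Phi_n^*y_{n+1}^\pm\preceq\widetilde\Phi_n^*\cdots\widetilde\Phi_{N-1}^*y_N^\pm$. The maps $\Phi_i^*$ and $\widetilde\Phi_i^*$ increase the trace norm of Hermitian matrices by at most the factor $(1+\eta)e^{\omega\tau}$. With the adjoint projector of Lemma 6.1 for $\sigma=y_N^\pm$, the same steps give

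$$\operatorname{Tr}\big(Q(\widetilde\Phi_n^*y_{n+1}^\pm)Q\big)\le\big(R_d(\Lambda T)+2N\varepsilon_2e^{\omega T}\big)\|y_N\|_1\le\varepsilon_1 .\qquad∎$$

**Corollary 6.3.** *Fix $K$, $D$, $\Lambda$ and $T$. Let $\rho_0$ and $q_T$ have rank at most $r_0$ and be given in factored form, with $\|q_T\|_1\le2$. For all sufficiently small $\varepsilon$, the parameters $p,N,\varepsilon_1,\varepsilon_2$ can be chosen, independently of $m$ and $u$, so that both LRII schemes have trace-norm error at most $\varepsilon$ at all nodes. With this choice, the ranks and the total number of matrix-vector products are at most*

$$r_0\,\lambda^{(1+o(1))E/\log E}.$$

*Given the matrices $\widetilde g_n$, the remaining work is $mr_0^2\varepsilon^{-o(1)}$ arithmetic operations.*

*Proof.* Take $\varrho_0=\rho_0$ and $y_N=q_T$. With $b_0=2e^{\Lambda T}\ge b$, choose

$$p=\lceil\sqrt E\,\rceil,\qquad N=\lceil\Lambda Te^{E/p}\rceil,\qquad\varepsilon_1=\frac{\varepsilon}{8b_0N},\qquad\varepsilon_2=\frac{\varepsilon_1}{8b_0N}.$$

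Then $(\Lambda\tau)^p\le\varepsilon$, so $T\Gamma_p\tau^p$ and $NR_p(\Lambda\tau)$ are $o(\varepsilon)$. Theorems 4.2 and 5.1 bound both errors by $\varepsilon/2+o(\varepsilon)$.

For small $\varepsilon$, condition (6.3) holds with the least $d$ such that $R_d(\Lambda T)\le\varepsilon_1/(4b_0)$. Since $\log(1/\varepsilon_1)=E+O(\sqrt E)$, estimate (6.2) gives $d\le(1+o(1))E/\log E$. Finally, $\log(NW)=O(\sqrt E)=o(E/\log E)$. The claims follow from Theorem 6.2 and Remark 3.2, together with the cost $O(NW^3)$ of factorizing the $\widetilde g_n$. ∎

### 6.2. Sharpness of the rank estimate

Fix $K\ge1$, $J\ge0$, $T>0$, $\Lambda>0$, and a compact set $U$ whose affine hull is $\mathbb R^J$. For $J=1$ this only means that $U$ has at least two points. The rates are now constant, so $D=J+1$, $\mathcal A=\{0,\dots,J\}$ and $\alpha_a=u_a$, where $u_0=1$.

Let $r(\sigma,\varepsilon)$ be the least rank of a matrix within trace-norm distance $\varepsilon$ of $\sigma$. Define $r_*(\varepsilon)$ as the supremum of $r(\rho(T),\varepsilon)$ over all dimensions $m$, all systems with constant rates satisfying (2.3), all pure initial states and all $u\in\mathcal U_{\rm ad}$.

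For a word $v=v_1\cdots v_l$ of drift letters, put

$$I_v(s,t)=\int_{t>x_1>\dots>x_l>s}u_{v_1}(x_1)\cdots u_{v_l}(x_l)\,dx,\qquad I_\emptyset=1 .$$

For integers $\nu\ge2$ and $\mu\ge0$, let $\mathcal V$ be the set of tuples $\mathbf v=(v^1,\dots,v^{\nu-1})$ of such words with total length $\mu$. Let $\Delta=\{s:0\le s_1\le\dots\le s_\nu\le1\}$.

**Lemma 6.4.** *There is a piecewise constant control $\bar u:[0,1]\to U$ for which the functions*

$$F_{\mathbf v}(s)=\prod_{i=1}^{\nu-1}I_{v^i}(s_i,s_{i+1}),\qquad\mathbf v\in\mathcal V,$$

*are linearly independent in $L^2(\Delta)$.*

*Proof.* Let $\mathcal P$ be the set of piecewise constant $U$-valued controls on intervals of arbitrary positive length. Regard $I_v$, taken over the whole interval, as a function on $\mathcal P$. We first show that these functions are linearly independent.

Suppose that a finite sum $\sum_vc_vI_v$ vanishes on $\mathcal P$. Shrinking the interval gives $c_\emptyset=0$. Now let the control take the values $z^l,\dots,z^1\in U$ in succession, for durations $h_l,\dots,h_1>0$. Then $I_v$ is a homogeneous polynomial of degree $|v|$ in the durations. The coefficient of $h_1\cdots h_l$ in the sum is

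$$\sum_{|v|=l}c_v\,z^1_{v_1}\cdots z^l_{v_l},\qquad\text{where }z^i_0=1 .$$

It vanishes for all choices of the $z^i$. The vectors $(1,z)$ with $z\in U$ span $\mathbb R^{J+1}$, so $c_v=0$ for all $|v|=l$.

It follows that the products $\prod_iI_{v^i}(\pi_i)$, $\mathbf v\in\mathcal V$, are linearly independent functions of $(\pi_1,\dots,\pi_{\nu-1})\in\mathcal P^{\nu-1}$. There are finitely many of them, so they are already independent on a finite set of tuples.

Concatenate the controls within each of these tuples, place the results one after another, and rescale time to $[0,1]$. This defines $\bar u$. The rescaling multiplies all products by the same positive number, because each has total length $\mu$. The endpoints of the controls in one tuple define a point of $\Delta$, and the $F_{\mathbf v}$ are independent on the resulting finite set of points. Since the $F_{\mathbf v}$ are continuous, they are independent in $L^2(\Delta)$. ∎

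**Theorem 6.5.** *Under the assumptions of this subsection,*

$$\lim_{\varepsilon\to0}\frac{\log r_*(\varepsilon)\,\log\log(1/\varepsilon)}{\log(1/\varepsilon)}=\log\lambda,\qquad\lambda=\frac{K+\sqrt{K^2+4(J+1)}}2 .$$

*The lower bound holds already for unitary jump operators and piecewise constant controls.*

*Proof.* The upper bound follows from Lemma 6.1, Ky Fan's principle and (6.2).

For the lower bound, fix $\nu\ge2$ and $\mu\ge0$, and put $d=\nu+2\mu$ and $P=K^\nu|\mathcal V|$. We claim that there is $c_0\in(0,1)$ with the following property. For every sufficiently large integer $M$, some admissible system satisfies

$$x^\dagger\rho(T)x\ge(c_0M^{-d})^M\,\|x\|^2\quad\text{for all $x$ in a subspace of dimension }P^M .\tag{6.4}$$

*Step 1: the system.* The system is a register in which every jump stores the current site and brings in a blank one.

Let $\mathcal F$ have an orthonormal basis $e_v$ indexed by the drift words of length at most $\mu$. Define shifts $S_a$ on $\mathcal F$ as in Section 3.1, with $\mu$ in place of $p$, and put $B_a=\kappa(S_a-S_a^\top)$ with $\kappa>0$. Let $f_1,\dots,f_K$ be the standard basis of $\mathbb C^K$, and choose unitary matrices $\Pi_k$ with $\Pi_kf_1=f_k$.

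Set $n=M\nu$. The Hilbert space is $(\mathcal F\otimes\mathbb C^K)^{\otimes(n+1)}$, and the initial vector is $(e_\emptyset\otimes f_1)^{\otimes(n+1)}$. The Hamiltonian $H_a$ acts as $\mathrm iB_a$ on the factor $\mathcal F$ of the first site. The jump operators are the unitary maps

$$L_k(x_0\otimes x_1\otimes\dots\otimes x_n)=x_1\otimes\dots\otimes x_n\otimes(I\otimes\Pi_k)x_0,$$

with rates $\gamma_k=\kappa$. The quantity bounded in (2.3) is at most

$$\kappa\Big(2K+4\max_{z\in U}\big(1+\textstyle\sum_j|z_j|\big)\Big).$$

We fix $\kappa$, independently of $M$, so that this does not exceed $\Lambda$. Finally, let $h=T/M$ and $u(t)=\bar u(t/h)$, where the control of Lemma 6.4 is extended with period one.

*Step 2: trajectories with $n$ jumps.* Let $\phi(s,t)\in\mathcal F$ solve $\partial_t\phi=\sum_au_a(t)B_a\phi$ with $\phi(s,s)=e_\emptyset$. For jump times $s_1<\dots<s_n$, put $s_0=0$, $s_{n+1}=T$ and $\phi_i=\phi(s_i,s_{i+1})$. Since $\sum_k\gamma_kL_k^\dagger L_k=K\kappa I$, the operator $Z$ in (2.4) maps the initial vector to $e^{-K\kappa T/2}\psi_{\mathbf k}(s)$, where

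$$\psi_{\mathbf k}(s)=(\phi_n\otimes f_1)\otimes(\phi_0\otimes f_{k_1})\otimes\dots\otimes(\phi_{n-1}\otimes f_{k_n}).$$

Let $\Omega$ be the set of ordered jump times with exactly $\nu$ jumps in each of the $M$ periods of $u$. All terms in (2.4) are positive semidefinite, so

$$\rho(T)\succeq e^{-K\kappa T}\kappa^n\sum_{\mathbf k}\int_\Omega\psi_{\mathbf k}(s)\psi_{\mathbf k}(s)^\dagger\,ds .\tag{6.5}$$

Translating and rescaling each period identifies $\Omega$, up to a null set, with $\Delta^M$. The Jacobian is $h^{\nu M}$. We denote the rescaled jump times in period $j$ by $s^{(j)}\in\Delta$.

*Step 3: a tensor product minorant.* There are $M+1$ vectors $\phi_i$ whose index is divisible by $\nu$. Each belongs to a time interval of length at most $2h$. For large $M$, the product $\chi(s)$ of their components along $e_\emptyset$ therefore satisfies $|\chi(s)|^2\ge2^{-M-1}$ on $\Omega$.

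The other vectors $\phi_i$ form $M$ groups of $\nu-1$, and group $j$ depends only on $s^{(j)}$. Consider the expansion $\phi(s,t)=\sum_wI_w(s,t)B_we_\emptyset$, where $B_w=B_{w_1}\cdots B_{w_l}$. The component of $B_we_\emptyset$ along $e_v$ vanishes for $|w|<|v|$ and equals $\kappa^{|v|}\delta_{vw}$ for $|w|=|v|$. Consequently, uniformly for $s\in\Delta$,

$$\xi_{\mathbf v}(s):=\prod_{i=1}^{\nu-1}\big\langle e_{v^i},\phi(hs_i,hs_{i+1})\big\rangle=(\kappa h)^\mu\big(F_{\mathbf v}(s)+O(h)\big).$$

Here $F_{\mathbf v}$ is formed with $\bar u$, and the implied constant does not depend on $M$. By Lemma 6.4, the Gram matrix of the $F_{\mathbf v}$ is positive definite. Thus, for some $c'>0$ and all small $h$, the vector $\xi=(\xi_{\mathbf v})_{\mathbf v\in\mathcal V}$ satisfies

$$\Sigma_h:=h^\nu\int_\Delta\xi(s)\xi(s)^\dagger\,ds\succeq c'h^dI .$$

Now select the product basis vectors of the following form. The factors $\mathbb C^K$ carry $f_1,f_{k_1},\dots,f_{k_n}$, with arbitrary $\mathbf k$. The positions of the $\phi_i$ with $\nu\mid i$ carry $e_\emptyset$. The positions of group $j$ carry the words of an arbitrary tuple $\mathbf v^{(j)}\in\mathcal V$.

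These are $K^n|\mathcal V|^M=P^M$ orthonormal vectors. By the periodicity of $u$, the component of $\psi_{\mathbf k'}(s)$ along such a vector is

$$\delta_{\mathbf k\mathbf k'}\,\chi(s)\prod_{j=1}^M\xi_{\mathbf v^{(j)}}(s^{(j)}).$$

By (6.5), the compression of $\rho(T)$ to their span is bounded below, in the Loewner order, by

$$e^{-K\kappa T}\kappa^{\nu M}2^{-M-1}\;I_{K^n}\otimes\Sigma_h^{\otimes M}.$$

Since $h=T/M$, this proves (6.4).

*Step 4: choice of the parameters.* A matrix of rank less than $P^M$ annihilates a unit vector of the subspace in (6.4). Its distance from $\rho(T)$ is therefore at least $(c_0M^{-d})^M$, even in the operator norm. Choose $M=\lfloor E/(d\log E)\rfloor$. For small $\varepsilon$,

$$M\big(d\log M+\log(1/c_0)\big)\le\frac E{\log E}\big(\log E-\log\log E+O(1)\big)<E .$$

Hence $(c_0M^{-d})^M>\varepsilon$ and $r_*(\varepsilon)\ge P^M$. This gives

$$\liminf_{\varepsilon\to0}\frac{\log r_*(\varepsilon)\log E}{E}\ge\frac{\log P}{d}.\tag{6.6}$$

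Inserting jump letters between the components of a tuple shows that $K^{\nu-2}|\mathcal V|$ is the number of words with $\nu-2$ jump letters and $\mu$ drift letters. These words have degree $d-2$. For given $d\ge2$, there are at most $d$ pairs $(\nu,\mu)$ with $\nu\ge2$ and $\nu+2\mu=d$. By (6.1), one of them has

$$P\ge a_{d-2}/d\ge\lambda^{d-3}/d .$$

Letting $d\to\infty$ in (6.6) completes the proof. ∎

**Remark 6.6.** Any method that returns a factorization with error at most $\varepsilon$ must produce $r_*(\varepsilon)$ columns in the worst case. If these columns are linear combinations of the initial vector and of computed matrix-vector products, it needs at least $r_*(\varepsilon)-1$ such products. For constant rates, the exponent in Corollary 6.3 is therefore optimal in both respects.

The same is true for the adjoint equation. In the example above, replace $H_a$, $L_k$ and $u(t)$ by $-H_a$, $L_k^\dagger$ and $u(T-t)$, and take $q_T=\rho_0$. Then $q(0)$ is the matrix $\rho(T)$ in (6.4).

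For one jump operator, $\lambda$ is the golden ratio in the autonomous case $J=0$, and $\lambda=2$ for one control.

## 7. Conclusions

For control-affine Lindblad equations, the second-order low-rank estimates of Chen and Borzì (2026) were extended to every order and to all bounded measurable controls, using propagators built from iterated integrals. The constants are explicit and do not involve the dimension. For suitable step sizes and tolerances, the computed ranks were bounded a priori. For constant rates, their worst-case growth as $\varepsilon\to0$ was shown to be optimal, including the constant in the exponent.

The results are analytical, and no numerical experiments are reported. The work per step grows exponentially with $p$, and the error bound is informative only when $\Lambda\tau$ is at most of order $p$. Exponential schemes may thus remain preferable for stiff problems with smooth controls. The rank bound is sharp for fixed $\Lambda T$ but grows exponentially with $\Lambda T$. Its optimal form for long horizons and weak dissipation is not determined here.
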